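# Sublinear-Time Sampling of Determinantal Point Processes with Personalized Quality Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems usually personalize a determinantal point process (DPP) by giving every item a quality that depends on the user. This changes all $N$ item weights at once, so known sublinear samplers must repeat their preprocessing for each user. We show that this cost can be avoided for log-linear qualities $q_j=\exp\langle u,f_j\rangle$, where $u,f_j\in\mathbb R^d$, $\|f_j\|\le1$ and $\|u\|\le C\ln N$.

For an arbitrary kernel, and up to factors polynomial in the sample size $k$, $d$ and $\log N$, near-linear preprocessing yields personalized $k$-DPP samples in expected time $N^{1-1/(3C^2+3)}$. For fixed $C$ and $\epsilon>0$, polynomial preprocessing yields time $N^\epsilon$. With high probability over the preprocessing, the samples are exact for all users simultaneously, in real arithmetic. The method extends to fixed-size strongly Rayleigh measures, to matroid bases, and, with other exponents, to scoring networks of bounded depth and weight norm.

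Under the strong exponential time hypothesis, $\|u\|=O(\log N)$ is the largest range in which polynomial preprocessing permits a polynomial speedup. Under the same hypothesis, general log-concave measures admit no such speedup, even when every quality is 1 or 2.

## 1. Introduction

A good slate of recommendations is varied and suits the person who sees it. A DPP expresses the first requirement through a similarity kernel and the second through item qualities (Kulesza & Taskar, 2012). The kernel can be shared by all users. The qualities come from a scoring model and change with every request.

Gillenwater et al. (2019) showed that a precomputed tree generates DPP samples in time logarithmic in the number of items $N$. They also sought to personalize these samples. An arbitrary quality function takes linear time just to read, so they replaced item qualities with weights on the kernel's features. But a learned quality function has a short description, such as a user embedding. We ask when that description suffices for sublinear sampling.

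**Personalization.** We study qualities $q_j=\exp\langle u,f_j\rangle$ with $\|f_j\|\le1$ and $\|u\|\le\beta$. Retrieving the highest-scoring items and sampling among them can fail badly. Those items may be near-duplicates, in which case most of the true sample lies far down the ranking. Whether a low-scoring item matters depends on what all the better items already cover.

**Speed.** Our main result is an exact sampler with the following costs. Here $C$ and $\epsilon$ are positive constants, and factors polynomial in the sample size $k$, the embedding dimension $d$ and $\log N$ are omitted.

| Norm bound $\beta$ | Preprocessing | Expected time per user |
|---|---|---|
| $O(\sqrt{\log N\log\log N})$ | $N^{1+\epsilon}$ | $\operatorname{polylog}N$ |
| $C\ln N$ | $N^{1+2C^2/\epsilon}$ | $N^{\epsilon}$ |
| $C\ln N$ | $N$ | $N^{1-1/(3C^2+3)}$ |

We make no assumption on the rank or spectrum of the kernel, on the distribution of the embeddings, or on gaps between scores. The main new ingredient is a tree in which each node is summarized by *one random sample from that node's own DPP*. This sample gives an upper bound on every conditional weight in the node, and the total of these bounds is tight in expectation up to a polynomial in $k$. Because the summary uses no feature vectors, it also works for strongly Rayleigh measures and matroids.

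**Other scoring models.** Inner products are not essential. The same tree gives a sublinear sampler whenever log-qualities can be estimated, to within a small multiple of $\ln N$, from a constant-length random sketch. This covers networks of arbitrary width with bounded depth and weight norms.

**Limits.** We prove two lower bounds under the strong exponential time hypothesis (SETH). First, the saving in the exponent must vanish as $C$ grows, for any fixed polynomial preprocessing budget. Second, our results fail for general log-concave measures, although these admit sublinear repeated sampling without personalization.

**Related work.** Sublinear repeated sampling from a fixed measure was developed by Gillenwater et al. (2019), Dereziński et al. (2019), and, for all log-concave measures, Anari & Dereziński (2020). Anari et al. (2022) obtain approximate $k$-DPP samples in time $k^\omega$ after $Nk^{\omega-1}$ preprocessing, up to logarithms, where $\omega$ is the matrix multiplication exponent. That preprocessing depends on the qualities. Calandriello et al. (2020) avoid reading every item on favorable inputs. Han et al. (2022) use the original tree inside a Markov chain for low-rank nonsymmetric DPPs. We know of no earlier worst-case sublinear $k$-DPP sampler for log-linear qualities with arbitrary constant $C$.

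For a single item, hashing has been used for softmax sampling and related sums (Mussmann et al., 2017; Spring & Shrivastava, 2017; Charikar & Siminelakis, 2017). We claim no new hash function: ours is that of Charikar (2002).

Several other ingredients have precedents. Abbar et al. (2013) store core-sets in hash buckets to maximize diversity. Mahabadi et al. (2019) use a locally optimal $k$-set as a summary for determinant maximization, and our random summary is a counterpart for sampling. Correcting a proposal after a rejection follows Gilks & Wild (1992) and the removal of outliers from buckets by Har-Peled & Mahabadi (2019).

## 2. Background and Notation

Let $\mu$ be a nonnegative function on the $k$-subsets of $[N]$, with $N\ge2$. We write $S-i+j$ for an exchange of items, and set $\mu=0$ on collections with a repeated item. Given positive qualities $q$, our target is
$$\mathcal P_q(Y)\ \propto\ \mu(Y)\prod_{j\in Y}q_j .$$
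When $\mu(Y)=\det L_Y$ for a positive semidefinite $L$, this is the $k$-DPP with kernel entries $\sqrt{q_i}\,L_{ij}\sqrt{q_j}$.

We call $\mu$ *log-concave* if the polynomial $\sum_Y\mu(Y)\prod_{j\in Y}z_j$ is log-concave on the positive orthant. This property is preserved by reweighting, restriction and conditioning on included items. It also implies that the support of $\mu$ is the set of bases of a matroid (Brändén & Huh, 2020).

We call $\mu$ *$K$-admissible* if it is log-concave and, for every $(k-1)$-set $R$, $k$-set $T$ and item $j$,
$$\mu(R+j)\,\mu(T)\ \le\ K\sum_{i\in T}\mu(R+i)\,\mu(T-i+j).\tag{1}$$
The indicator of the bases of any matroid is 1-admissible, by symmetric basis exchange. Strongly Rayleigh measures, meaning those with a real stable generating polynomial, are $k^2$-admissible (Anari et al., 2021, Section 4). They include all $k$-DPPs (Borcea et al., 2009).

**Cost model.** We are given one set $S_0$ with $\mu(S_0)>0$. Real arithmetic, exponentials, uniform and Gaussian draws, and evaluations of $\mu$ or of a single $q_j$ have unit cost. For a DPP, evaluating $\mu$ means computing one $k\times k$ determinant. The notation $\tilde O$ hides factors polynomial in $k$, $K$ and $\log N$.

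An *up-step at $R$* draws an item $j$ with probability proportional to $q_j\mu(R+j)$. The *down-up walk* repeatedly drops a uniformly random item from the current set and takes an up-step. The next statement follows by combining results of Anari et al. (2021) and Göbel et al. (2024). All proofs are in the appendix.

**Proposition 1.** *If $\mu$ is log-concave, an exact sample from $\mathcal P_q$ can be drawn using at most $J=O(k^3+k^2\log N)$ up-steps and $\tilde O(1)$ additional expected time.*

It therefore suffices to perform up-steps without scanning the items.

## 3. Sublinear Sampling

We first summarize a fixed weight vector $w\ge0$ with support $A$. The summary must serve every set $R$ that the walk might visit.

**Algorithm 1: Summary construction**

1. Find a set $S$ with $\mu(S)>0$ that maximizes $|S\cap A|$. Let $F=S\setminus A$ and $r=|S\cap A|$.
2. Draw an $r$-set $I\subseteq A$ with probability proportional to $\mu(F\cup I)\prod_{i\in I}w_i$. Let $T=F\cup I$.
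3. For each $i\in I$, store the following table, its total, and its prefix sums:
$$\tau_i(j)=\frac{w_j\,\mu(T-i+j)}{\mu(T)}\quad(j\in A),\qquad a_i=\sum_{j\in A}\tau_i(j).$$

**Proposition 2.** *Let $\mu$ be $K$-admissible. Algorithm 1 takes expected time $\tilde O(|A|)$. For every outcome, every $(k-1)$-set $R$ and every $j\in A$,*
$$w_j\,\mu(R+j)\ \le\ K\sum_{i\in I}\mu(R+i)\,\tau_i(j).\tag{2}$$
*Moreover, for every fixed $R$,*
$$\mathbb E\sum_{i\in I}a_i\,\mu(R+i)\ \le\ k\sum_{j\in A}w_j\,\mu(R+j).\tag{3}$$

Thus a mixture of at most $k$ stored tables is a good rejection proposal for any $R$.

To handle qualities that are unknown at preprocessing time, we choose a collection of weight vectors, called *profiles*. Its *size* is the sum of their support sizes. Over the support of each profile we build a balanced binary tree. Each node $v$ stores a summary $(I_v,\tau^v,a^v)$ of the vector $w^v$ obtained by restricting the profile to that node's items.

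A *cover* of $q$ is a nonnegative combination of profiles
$$\tilde q=\sum_p c_p\,w^p\quad\text{with}\quad \tilde q_j\ge q_j\ \text{ for all } j.$$
The profiles and the cover may be random, but they are chosen without looking at the summaries. The cover has *parameters* $(t,m,s,\kappa)$, with $\kappa\geq1$, if:

- it has at most $t$ terms;
- each item occurs in at most $m$ terms, which can be listed in time $\tilde O(m)$;
- there is a random set $E$ of *exceptional* items such that $\mathbb E|E|\le s$ and $\mathbb E[\tilde q_j\mathbf 1\{j\notin E\}]\le\kappa q_j$ for every $j$.

Exceptional items may be overestimated by any amount, and the sampler is not told which they are.

The sampler maintains a list of *active* nodes with coefficients $c_v$, and writes $\tilde q=\sum_v c_vw^v$. For each new sample, the list starts as the roots of the profiles in the cover.

**Algorithm 2: Tree-based up-step at $R$**

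1. Choose an active node $v$ and $i\in I_v$ with probability proportional to $c_v\,a^v_i\,\mu(R+i)$. Draw $j$ with probability $\tau^v_i(j)/a^v_i$.
2. Continue with probability
$$\frac{w^v_j\,\mu(R+j)}{K\sum_{i'\in I_v}\mu(R+i')\,\tau^v_{i'}(j)},$$
and otherwise go to Line 1.
3. With probability $q_j/\tilde q_j$, return $j$.
4. Otherwise, *repair* $j$. Replace each active node containing $j$ by its leaf for $j$ and the siblings along the path to that leaf, all with the old coefficient. Multiply the coefficients of the leaves for $j$ by $q_j/\tilde q_j$. Go to Line 1.

A repair makes $\tilde q_j=q_j$ and changes no other coordinate. It needs no new summaries, because every node already has one.

**Theorem 1 (Sampling from a cover).** *Let $\mu$ be $K$-admissible, and consider profiles of size at most $P$. Then:*

- *Their trees can be built in expected time $\tilde O(P)$.*
- *Given any cover of $q$, Proposition 1 and Algorithm 2 produce an exact sample from $\mathcal P_q$, for every outcome of the summaries.*
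- *If the cover has parameters $(t,m,s,\kappa)$, the expected sampling time is $\tilde O\big((t+ms+m\kappa)\log(2m)\big)$.*

The three costs $t$, $s$ and $\kappa$ add. This is essential: in our near-linear-space construction each of them is close to $N^{1-\delta}$, so a bound involving their product would be useless.

## 4. Personalized Sampling

Now let $q_j=\exp\langle u,f_j\rangle$, where the $f_j\in\mathbb R^d$ are fixed, $\|f_j\|\le1$, and $u$ arrives at query time with $\|u\|\le\beta$. In this section $\tilde O$ also hides factors polynomial in $d$, $\log(2+\beta)$, the hash length $\ell$, and $\log(1/\eta)$, where $\eta\le1/2$ is a failure probability.

We obtain covers by rounding one side of the inner product. For independent standard Gaussian vectors $z_1,\dots,z_\ell$ and a vector $x\ne0$, define
$$\hat x=\sqrt{\frac\pi2}\,\frac{\|x\|}{\ell}\sum_{h=1}^\ell \operatorname{sign}\langle z_h,x\rangle\,z_h .$$
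Among vectors of a given norm, $\hat x$ is determined by $\ell$ bits.

**Proposition 3.** *Suppose $\|x\|\|y\|\le\beta$, and let $\sigma^2=\pi\beta^2/(2\ell)$. Then $\mathbb E\exp(\lambda\langle\hat x-x,y\rangle)\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.*

Rounding the items groups them into buckets, and the bucket indicators become the profiles. Rounding the user leaves $2^\ell$ possible quality vectors, and these become the profiles. In either case we add several independent roundings, so that no quality is underestimated.

**Theorem 2 (Sublinear sampling with log-linear qualities).** *Let $\mu$ be $K$-admissible, for example any $k$-DPP, and write $\beta=C\ln N>0$. Each of the following can be achieved in expected time:*

- *Preprocessing $\tilde O(N)$ and sampling $\tilde O\big(N^{1-1/(3C^2+3)}\big)$.*
- *For any integer $\ell\ge1$, preprocessing $\tilde O(2^\ell N)$ and sampling $\tilde O\big(e^{2\beta^2/\ell}\big)$.*

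*Preprocessing succeeds with probability at least $1-\eta$. Conditioned on success, the samples are exact for all users simultaneously, and the expected time bound holds for each user.*

Taking $\ell=\lceil\epsilon\log_2N\rceil$ and $\ell=\lceil2C^2\epsilon^{-1}\ln N\rceil$ gives the first two rows of the table in Section 1. By contrast, proposing from the unpersonalized process amounts to using the all-ones profile with $\kappa=e^{2\beta}=N^{2C}$. That bound is sublinear only for $C<1/2$.

**Other scoring models.** Suppose that users are described by $b$ bits and that $q_j=\exp g(u,j)$ for an arbitrary function $g$. An *item sketch* of length $\ell$ and error $\Delta$ is a random pair of maps $(h,\Phi)$, with $h(j)\in\{0,1\}^\ell$, such that
$$\Pr\big[\,|\Phi(u,h(j))-g(u,j)|>\Delta\,\big]\le 1/16\quad\text{for all }u,j.$$
A *user sketch* is defined in the same way, with estimate $\Phi(h(u),j)$. We count drawing or evaluating these maps as one operation, and let $\tilde O$ hide polynomial factors in $b$.

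**Theorem 3 (Sampling with sketchable scores).** *Let $\mu$ be $K$-admissible. With the same success and exactness guarantees as in Theorem 2:*

- *An item sketch gives preprocessing $\tilde O(N)$ and sampling time $\tilde O\big(N^{1-1/(\ell+1)}+e^{2\Delta}\big)$.*
- *A user sketch gives preprocessing $\tilde O\big(N(2N)^\ell\big)$ and sampling time $\tilde O(e^{2\Delta})$.*

For example, consider a feedforward network whose inputs are any number of inner products between user and item embeddings of norm at most one. Call it *$W$-bounded* if every neuron computes $\phi(\theta+\sum_a W_ax_a)$, where $\sum_a|W_a|\le W$ and $\phi:\mathbb R\to[-1,1]$ is 1-Lipschitz.

**Corollary 1.** *Fix $C$, $W$ and a depth. Let $\mu$ be $K$-admissible, and let $g$ be $C\ln N$ times the output of a $W$-bounded network of that depth. Then preprocessing $\tilde O(N)$ gives sampling time $\tilde O(N^{1-\delta})$ for some $\delta>0$. For every $\epsilon>0$, polynomial preprocessing gives sampling time $\tilde O(N^\epsilon)$. The exponents do not depend on the width.*

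## 5. Lower Bounds

We assume SETH for randomized algorithms. Both lower bounds apply even to samplers with total variation error $1/4$. The first is a direct consequence of the hardness of approximate nearest neighbor search (Rubinstein, 2018).

**Theorem 4 (The norm bound is necessary).** *Assume SETH. For all $\delta>0$ and $c\ge1$ there is a $C$ such that no sampler for $\beta,d\le C\ln N$ has preprocessing time $O(N^c)$ and expected sampling time $O(N^{1-\delta})$. This holds even for $k=1$ and $L=I$.*

Theorems 2 and 4 place the threshold for a polynomial speedup at $\beta=\Theta(\log N)$. For $k,d=N^{o(1)}$, sampling $k$ diverse items has the same threshold as sampling one item.

One might expect this to follow from fast mixing and a good single-item sampler alone. The following family shows that it does not.

**Proposition 4.** *For distinct unit vectors $v_1,\dots,v_N$ and positive weights $w_j$, the measure*
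$$\mu(S)=\prod_{j\in S}w_j\prod_{\{i,j\}\subseteq S}\big(1-\langle v_i,v_j\rangle\big)\tag{4}$$
*on $k$-subsets is log-concave.*

In this family, small changes to a few qualities can combine into a very large change in the probability of another item.

**Theorem 5 (Log-concavity is not enough).** *Assume SETH, and fix $\delta>0$ and $c\ge1$. No sampler for all log-concave $\mu$ has preprocessing time $O(N^c)$ and expected sampling time $N^{1-\delta}\operatorname{poly}(k,\log N)$. This holds even when $k=O(\log^4N)$, $\mu$ can be evaluated in polylogarithmic time, and the qualities are log-linear with $d=O(\log N)$, $\beta=O(\sqrt{\log N})$ and all values in $\{1,2\}$.*

For these same parameters, Theorem 2 samples from any $k$-DPP or matroid in polylogarithmic time.

## 6. Conclusion

A tree of random summaries makes log-linear personalization compatible with exact, sublinear $k$-DPP sampling. Under SETH, it does so over the whole range of norms for which a polynomial speedup is possible.

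The results are asymptotic, and we report no experiments. The hidden polynomial in $k$ is considerably larger than that of the best unpersonalized samplers. The lower bound also leaves open the best exponent as a function of $C$. Finally, we do not treat the feature weights of Gillenwater et al. (2019), and it would be useful to support both forms of personalization together.

## References

Abbar, S., Amer-Yahia, S., Indyk, P., Mahabadi, S., and Varadarajan, K. Diverse Near Neighbor Problem. *SoCG*, 2013.

Anari, N. and Dereziński, M. Isotropy and Log-Concave Polynomials: Accelerated Sampling and High-Precision Counting of Matroid Bases. *FOCS*, 2020.

Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C., and Vuong, T.-D. Log-Concave Polynomials IV: Approximate Exchange, Tight Mixing Times, and Near-Optimal Sampling of Forests. *STOC*, 2021. Numbering follows arXiv:2004.07220.

Anari, N., Liu, Y. P., and Vuong, T.-D. Optimal Sublinear Sampling of Spanning Trees and Determinantal Point Processes via Average-Case Entropic Independence. *FOCS*, 2022.

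Borcea, J., Brändén, P., and Liggett, T. Negative Dependence and the Geometry of Polynomials. *Journal of the AMS*, 2009.

Brändén, P. and Huh, J. Lorentzian Polynomials. *Annals of Mathematics*, 2020.

Calandriello, D., Dereziński, M., and Valko, M. Sampling from a k-DPP without Looking at All Items. *NeurIPS*, 2020.

Charikar, M. Similarity Estimation Techniques from Rounding Algorithms. *STOC*, 2002.

Charikar, M. and Siminelakis, P. Hashing-Based-Estimators for Kernel Density in High Dimensions. *FOCS*, 2017.

Dereziński, M., Calandriello, D., and Valko, M. Exact Sampling of Determinantal Point Processes with Sublinear Time Preprocessing. *NeurIPS*, 2019.

Gilks, W. and Wild, P. Adaptive Rejection Sampling for Gibbs Sampling. *Applied Statistics*, 1992.

Gillenwater, J., Kulesza, A., Mariet, Z., and Vassilvitskii, S. A Tree-Based Method for Fast Repeated Sampling of Determinantal Point Processes. *ICML*, 2019.

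Göbel, A., Liu, J., Manurangsi, P., and Pappik, M. Perfect Sampling from Rapidly Mixing Markov Chains. arXiv:2410.00882, 2024.

Han, I., Gartrell, M., Dohmatob, E., and Karbasi, A. Scalable MCMC Sampling for Nonsymmetric Determinantal Point Processes. *ICML*, 2022.

Har-Peled, S. and Mahabadi, S. Near Neighbor: Who Is the Fairest of Them All? *NeurIPS*, 2019.

Kulesza, A. and Taskar, B. Determinantal Point Processes for Machine Learning. *Foundations and Trends in Machine Learning*, 2012.

Mahabadi, S., Indyk, P., Oveis Gharan, S., and Rezaei, A. Composable Core-sets for Determinant Maximization: A Simple Near-Optimal Algorithm. *ICML*, 2019.

Mussmann, S., Levy, D., and Ermon, S. Fast Amortized Inference and Learning in Log-linear Models with Randomly Perturbed Nearest Neighbor Search. *UAI*, 2017.

Rubinstein, A. Hardness of Approximate Nearest Neighbor Search. *STOC*, 2018.

Spring, R. and Shrivastava, A. A New Unbiased and Efficient Class of LSH-Based Samplers and Estimators for Partition Function Computation in Log-Linear Models. arXiv:1703.05160, 2017.

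Williams, R. A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications. *Theoretical Computer Science*, 2005.

## Appendix: Proofs

### A.1. Proof of Proposition 1

Write $\pi=\mathcal P_q$, and let $Q$ be the transition matrix of its down-up walk, which is reversible. We use two results of Anari et al. (2021) for log-concave measures.

- From any state in the support, $O(k\log(k/\epsilon))$ steps give total variation distance at most $\epsilon$ (their Theorem 1).
- Replacing each of the $k$ initial items once, in random order, by an up-step gives a law $\rho\le M\pi$ with $M=2^{O(k^2)}$ (their Lemma 22 at time $k$).

Starting at $S_0$, perform this sweep and then $n=O(k\log(kM/\zeta))$ ordinary steps. The function $h=\rho/\pi$ lies in $[0,M]$ and has $\pi$-mean one. By reversibility,
$$\frac{(\rho Q^n)(S)}{\pi(S)}=\sum_XQ^n(S,X)h(X)\le1+M\,\|Q^n(S,\cdot)-\pi\|_{\rm TV}\le1+\zeta .$$
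Hence $\pi'=((1+\zeta)\pi-\rho Q^n)/\zeta$ is a probability distribution.

Following Göbel et al. (2024), run the walk with probability $1/(1+\zeta)$. Otherwise, compute $\pi'$ by enumeration, in time $nN^{O(k)}$, and sample from it. The output has law $\pi$. Taking $\zeta=N^{-ck}$ for a large constant $c$ makes the expected cost of enumeration $O(1)$ and gives $k+n=O(k^3+k^2\log N)$. ∎

If total variation error $\epsilon$ is acceptable, the enumeration can be omitted and $O(k\log(k/\epsilon))$ up-steps suffice.

### A.2. Proof of Proposition 2

*Construction.* Start with $S=S_0$. For each $j\in A\setminus S$ in turn, replace $S$ by $S-i+j$ if this set has positive weight for some $i\in S\setminus A$. If there is no such $i$, the fundamental circuit of $j$ lies in $(S\cap A)+j$, so $S\cap A$ spans $j$. Since $S\cap A$ only grows, it ends as a basis of $A$ and has maximum size. This takes $O(k|A|)$ evaluations.

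If $r=0$, no item of $A$ belongs to a set of positive weight, and both claims are trivial. Otherwise, let
$$\nu(I)=\mu(F\cup I)\prod_{i\in I}w_i,\qquad Z=\sum_I\nu(I),$$
over the $r$-subsets of $A$. This measure is log-concave, and $S\cap A$ is in its support. We sample it using Proposition 1, performing each up-step by scanning $A$. The tables require $O(k|A|)$ further evaluations.

*Inequality (2).* Apply (1) to $T$ and $j\in A$. For $i\in F$, the collection $T-i+j$ either repeats an item or has $r+1$ items in $A$, so its weight is zero. Multiplying the remaining inequality by $w_j/\mu(T)$ gives (2).

*Inequality (3).* Fix $i\in A$. For each $I\ni i$ with $\nu(I)>0$, the definition of $a_i$ gives
$$\nu(I)\,a_i=w_i\sum_{j\in A}\nu(I-i+j).$$
Different sets $I$ give different $(r-1)$-sets $H=I-i$. Each $r$-set can be written as $H+j$ in exactly $r$ ways, so
$$\mathbb E\big[a_i\mathbf 1\{i\in I\}\big]\le\frac{w_i}Z\sum_{\substack{H\subseteq A\\|H|=r-1}}\ \sum_{j\in A}\nu(H+j)=r\,w_i .$$
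Multiply by $\mu(R+i)$, sum over $i$, and use $r\le k$. ∎

### A.3. Proof of Theorem 1

Each item in a profile belongs to $O(\log N)$ nodes of its tree, so Proposition 2 gives the preprocessing bound.

*Exactness.* Fix the cover and the summaries. For the current active nodes and the current $R$, put
$$U=\sum_vc_v\sum_{i\in I_v}a_i^v\mu(R+i),\qquad\tilde Z=\sum_j\tilde q_j\mu(R+j),\qquad Z=\sum_jq_j\mu(R+j).$$
Here $Z>0$, because $R$ was obtained from a set of positive weight. By (2), the quantity in Line 2 is at most one. One trial of Lines 1–2 selects $(v,j)$ and continues with probability
$$\frac{c_v\,w^v_j\,\mu(R+j)}{KU}.$$

Define a *round* to be the trials up to and including one visit to Line 3. A round has $KU/\tilde Z$ trials in expectation, and it presents item $j$ to Line 3 with probability
$$\tilde q_j\,\mu(R+j)/\tilde Z.\tag{5}$$
It therefore returns $j$ with probability $q_j\mu(R+j)/\tilde Z$. Whatever the earlier repairs were, a returned item has the correct up-step law. Repairs preserve $\tilde q\ge q$, and no item is repaired twice, so the step terminates almost surely. Proposition 1 now gives exactness.

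In particular, the sequence of sets $R$ has the same law for every cover, and so is independent of the cover and of $E$.

*Number of repairs.* Let $\tilde q^{\,0}$ be the initial cover, and set
$$\rho(R)=\frac1Z\sum_{j\notin E}\tilde q^{\,0}_j\,\mu(R+j).$$
The vector $\tilde q$ only decreases. In each round, the probability of repairing an item outside $E$ is therefore at most $\rho(R)$ times the probability of returning. An up-step returns exactly once, so its expected number of such repairs is at most $\rho(R)$.

By the independence just noted, $\mathbb E\rho(R)\le\kappa$. Each exceptional item is repaired at most once during the whole walk. The total number $X$ of repairs thus satisfies
$$\mathbb EX\le s+J\kappa .$$

*Number of trials.* Fix the profiles and the cover. Let the *transcript* record the dropped items, the items presented to Line 3, and the decisions made there. It omits the failed trials. The transcript determines $R$ and the active nodes, and by (5) its law does not depend on the summaries.

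Conditioned on the transcript so far, the summaries therefore retain their original distribution. Applying (3) to each active node gives $\mathbb E[U\mid\text{transcript}]\le k\tilde Z$. Each round takes at most $Kk$ trials in expectation, and there are at most $J+X$ rounds.

*Total cost.* The number of nodes ever activated is $O(t+Xm\log N)$, and it is also $O(mN)$. At the start of each up-step, we compute the contribution of each active node to $U$ using at most $k$ evaluations of $\mu$. We keep these contributions in a balanced tree of partial sums, and update it after each repair. Each trial uses $O(k)$ evaluations and table look-ups, and computing $\tilde q_j$ involves at most $m$ nodes.

Up to factors polylogarithmic in $N$ and a factor $\log(2m)$, the expected cost is
$$Jk\,(t+m\,\mathbb EX)+(Kk^2+m)(J+\mathbb EX).$$
Substituting the bound on $\mathbb EX$ proves the theorem. ∎

### A.4. Proof of Proposition 3

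Write $y=\alpha x/\|x\|+y^\perp$ with $y^\perp\perp x$. The variable $\operatorname{sign}\langle z,x\rangle\,\langle z,y\rangle$ has the law of $\alpha|G|+\|y^\perp\|G'$ for independent standard Gaussians $G,G'$. Its mean is $\alpha\sqrt{2/\pi}$, so $\mathbb E\langle\hat x,y\rangle=\langle x,y\rangle$.

This variable is a $\|y\|$-Lipschitz function of $(G,G')$. By Gaussian concentration, its centered moment generating function is at most $\exp(\lambda^2\|y\|^2/2)$. Scale by $\sqrt{\pi/2}\,\|x\|/\ell$ and multiply over the $\ell$ independent terms. ∎

### A.5. Proof of Theorem 2

*Covers.* Round each coordinate of $u$ toward zero to a multiple of $1/\sqrt d$, obtaining $u^\circ$. Then $\|u^\circ\|\le\beta$ and $|\langle u-u^\circ,f_j\rangle|\le1$. There are at most $2^b$ rounded users, where $b=\lceil d\log_2(2\beta\sqrt d+1)\rceil$. Using one extra coordinate for users and another for items, we may assume $\|u^\circ\|=\beta$ and $\|f_j\|=1$ without changing any inner product.

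Take $m=b+\lceil\log_2(N/\eta)\rceil$ independent repetitions of the $\ell$-bit hash. In repetition $p$, let $\hat g_{pj}$ be $\langle u^\circ,\hat f_j\rangle$ for the first claim and $\langle\widehat{u^\circ},f_j\rangle$ for the second. Define
$$e_{pj}=\hat g_{pj}-\langle u^\circ,f_j\rangle,\qquad \tilde q_j=\sum_{p=1}^m\exp(\hat g_{pj}+2\sigma+1).$$

By Proposition 3, $\Pr[e_{pj}<-2\sigma]\le e^{-2}<1/2$. If even one repetition avoids this event, then $\tilde q_j\ge q_j$. A union bound shows that $\tilde q\ge q$ for all users except with probability $2^bN2^{-m}\le\eta$. This is the success event. Conditioning on it at most doubles the expectations computed below. We also always have
$$\tilde q_j\le e^2q_j\sum_{p}\exp(e_{pj}+2\sigma).\tag{6}$$

*Rounding the items.* Let $\delta=1/(3C^2+3)$ and $\ell=\lceil(1-\delta)\log_2N\rceil$. The profiles are the indicators of the nonempty hash buckets in each repetition, and their size is $mN$. The estimate $\hat g_{pj}$ is constant on each bucket. Hence $\tilde q$ has at most $2mN^{1-\delta}$ terms, and each item occurs in $m$ of them.

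Call $j$ exceptional if $e_{pj}+2\sigma>(1-\delta)\ln N$ for some $p$. By (6), we may take $\kappa=e^2mN^{1-\delta}$. To bound $s$, put $x=(1-\delta)(\ln N)/\sigma$. Since $(1-\delta)^3\ge1-3\delta=3C^2\delta$,
$$\frac{x^2}2\ \ge\ \frac{(1-\delta)^3\ln N}{C^2\pi\ln2}\ \ge\ \frac{3\delta\ln N}{\pi\ln 2}\ \ge\ \frac43\,\delta\ln N .$$
For $x\ge0$ we have $\max(x-2,0)^2\ge\frac34x^2-12$. Proposition 3 then gives
$$\Pr[e_{pj}>(x-2)\sigma]\le e^{-\max(x-2,0)^2/2}\le e^6N^{-\delta}.$$
Thus we may take $s=e^6mN^{1-\delta}$, and Theorem 1 gives the first claim.

*Rounding the user.* For every repetition and each of the $2^\ell$ sign patterns, store the corresponding profile $j\mapsto\exp\hat g_{pj}$. The size is $m2^\ell N$, and the cover uses one profile per repetition. Take $E=\emptyset$. By (6), Proposition 3 and $2\sigma\le2+\sigma^2/2$,
$$\mathbb E\tilde q_j\le e^2m\,e^{2\sigma+\sigma^2/2}q_j\le e^4m\,e^{\sigma^2}q_j .$$
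Since $\sigma^2\le2\beta^2/\ell$, Theorem 1 gives the second claim. ∎

### A.6. Proofs of Theorem 3 and Corollary 1

The median of $r\ge1$ independent sketch estimates errs by more than $\Delta$ with probability at most $2^r16^{-r/2}=2^{-r}$. Take $m=b+\lceil\log_2(N/\eta)\rceil$ independent medians $\hat g_{pj}$, and set $\tilde q_j=\sum_p\exp(\hat g_{pj}+\Delta)$. As in A.5, $\tilde q\ge q$ for all users with probability at least $1-\eta$.

Call $j$ exceptional if any of its medians errs by more than $\Delta$. Before conditioning on success, this gives $s=mN2^{-r}$ and $\kappa=me^{2\Delta}$.

For an item sketch, take $r=\lfloor(\log_2N)/(\ell+1)\rfloor$. If $r=0$, scanning all items already meets the claimed bound. Otherwise, bucket the items in each repetition by their $r\ell$ sketch bits. The profiles have size $mN$, and both $t\le m2^{r\ell}$ and $s$ are $O(mN^{1-1/(\ell+1)})$.

For a user sketch, take $r=\lceil\log_2N\rceil$, and store a profile for each repetition and each possible $r\ell$-bit message. The size is at most $mN(2N)^\ell$, and $t,s\le m$. In both cases, Theorem 1 gives the bounds in Theorem 3.

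For the corollary, we show by induction on depth that every unit has item and user sketches with any prescribed error $\epsilon'$ and failure probability $p$, of length depending only on $\epsilon'$, $p$, $W$ and the depth. For an input, this is Proposition 3 after padding the embeddings to unit norm.

For a neuron, use the sketch's randomness to choose $n$ incoming edges independently, with probabilities proportional to $|W_a|$. The average of $(\sum_{a'}|W_{a'}|)\operatorname{sign}(W_a)x_a$ over these choices is unbiased for $\sum_aW_ax_a$ and has variance at most $W^2/n$. With $n=\lceil8W^2/(p\epsilon'^2)\rceil$, it is accurate to $\epsilon'/2$ except with probability $p/2$.

Estimate each chosen $x_a$ recursively, with error $\epsilon'/(2W)$ and failure probability $p/(2n)$. Since $\phi$ is 1-Lipschitz, this completes the induction. Now apply Theorem 3 with $p=1/16$, taking $\epsilon'=1/(4C)$ for the item sketch and $\epsilon'=\epsilon/(2C)$ for the user sketch. ∎

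### A.7. Proof of Theorem 4

Rubinstein (2018, Theorem 4.1) proves the following under SETH. For each $\delta'>0$ there are $\epsilon,c_0>0$ such that the closest Hamming pair between two sets of $n$ vectors in $\{0,1\}^d$, with $d\le c_0\ln n$, cannot be $(1+\epsilon)$-approximated in time $O(n^{2-\delta'})$. Assume without loss of generality that $\delta\le1/2$, and take $\delta'=\delta/(2c)$.

Choose a constant $\gamma>0$ so small that Hamming balls of radius $\gamma\ln n$ contain at most $\sqrt n$ points. By enumerating these balls, we can find the closest pair in time $n^{3/2}\operatorname{polylog}n$ if its distance is at most $\gamma\ln n$. In the remaining case, additive error $\epsilon\gamma\ln n$ suffices.

Split the first set into groups of size $N=\lceil n^{1/c}\rceil$, and preprocess each group. Let $\bar x$ denote the $\pm1$ encoding of $x$. With $\lambda=2/(\epsilon\gamma)$, use
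$$f_j=\bar x_j/\sqrt d,\qquad u=\tfrac12\lambda\sqrt d\,\bar y .$$
Then $q_j$ is proportional to $\exp(-\lambda\operatorname{dist}(x_j,y))$, and $\|u\|=\lambda d/2=O(\log N)$. Items whose distance exceeds the group's minimum by more than $\epsilon\gamma\ln n$ have total probability at most $Nn^{-2}\le1/n$.

Query every group with every $y$ in the second set, and keep the closest pair returned. With probability at least $3/4-1/n$, it has the required accuracy. The expected time is $O(n^{2-1/c}+n^{2-\delta/c})$. Truncating long runs and repeating a constant number of times contradicts the cited bound. ∎

### A.8. Proof of Proposition 4

A homogeneous polynomial of degree $k\ge2$ with nonnegative coefficients is Lorentzian, and hence log-concave, if its support is M-convex and the Hessian of each partial derivative of order $k-2$ has at most one positive eigenvalue (Brändén & Huh, 2020). The case $k=1$ is immediate.

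The support of (4) consists of all $k$-sets, so it is M-convex. Differentiate with respect to the items of a $(k-2)$-set $H$. On the remaining items, the Hessian is a positive multiple of
$$D(\mathbf 1\mathbf 1^\top-G)D,$$
where $G$ is the Gram matrix of the $v_j$ and $D$ is diagonal with $D_{jj}=w_j\prod_{i\in H}(1-\langle v_i,v_j\rangle)$. The diagonal entries are correct because $G_{jj}=1$. This matrix is a rank-one matrix minus a positive semidefinite matrix, so it has at most one positive eigenvalue. ∎

### A.9. Proof of Theorem 5

Under SETH, for each $\delta'>0$ there is a $c_0$ such that no $O(n^{2-\delta'})$-time algorithm detects an orthogonal pair between two sets of $n$ vectors in $\{0,1\}^D$, where $D=\lceil c_0\ln n\rceil$ (Williams, 2005). Assume $\delta\le1$ and take $\delta'=\delta/(2c)$. Split the first set into groups of size $\lceil n^{1/c}\rceil$. We build one measure for each group $\{x_j\}$.

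*The measure.* The ground set has one *data item* for each $x_j$. It also has $M=2Dr$ *selectors* $a=(t,\sigma,h)\in[D]\times\{0,1\}\times[r]$. Put
$$k=M/2+1,\qquad\theta=\frac1{2\sqrt M},$$
and choose $r=\Theta(D\log^2n)$ large enough that $\theta r/8\ge3\ln n$. Then $k=O(\log^4n)$ and $N=\Theta(n^{1/c})$.

Define $\xi_{ja}=1-\sigma x_{jt}\in\{0,1\}$. Give the selectors orthonormal vectors $v_a$. Give data item $j$ the vector $-\theta\sum_a\xi_{ja}v_a$, which has norm at most $1/2$, and complete it to a unit vector using a coordinate of its own. In (4), two selectors then contribute the factor 1, while a selector and a data item contribute $1+\theta\xi_{ja}$. Selectors have weight 1, and the weights $w_j$ of the data items are chosen below.

*The qualities.* For a vector $y$ in the second set, give quality 2 to the selectors with $\sigma=y_t$, and quality 1 to every other item. These qualities are log-linear in dimension $2D$. Let $f_{(t,\sigma,h)}$ be the basis vector indexed by $(t,\sigma)$, let $f_j=0$ for data items, and let $u$ equal $\ln2$ on the coordinates $(t,y_t)$ and zero elsewhere. Then $\|u\|=O(\sqrt{\log N})$.

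*The selectors alone.* Let $T$ be a random $(k-1)$-set of selectors, with probability proportional to $\prod_{a\in T}q_a$. This law is strongly Rayleigh, so it satisfies $\Pr[A\subseteq T]\le\prod_{a\in A}\Pr[a\in T]$ (Borcea et al., 2009).

Let $p_+$ and $p_-$ be the marginals of selectors of quality 2 and 1. They do not depend on $y$, and $p_++p_-=1$. For selectors $a$ and $a'$ of qualities 2 and 1, swapping them shows that
$$\Pr[a\in T,\,a'\notin T]=2\Pr[a'\in T,\,a\notin T].$$
Consequently $p_+\ge1/2$ and
$$p_+-p_-=\tfrac12\Pr[a\in T,\,a'\notin T]\ge\tfrac12p_+(1-p_-)\ge\tfrac18 .$$

The variable $X_j=\sum_{a\in T}\xi_{ja}$ has mean
$$m_j=\alpha_j-r(p_+-p_-)\langle x_j,y\rangle,\qquad\text{where }\alpha_j=r\big(D-p_-\|x_j\|_1\big).$$
Expanding $\prod_{a\in T}(1+\theta\xi_{ja})$ and using negative correlation gives $\mathbb E(1+\theta)^{X_j}\le e^{\theta m_j}$. Jensen's inequality gives the lower bound $e^{\theta m_j-\theta^2m_j/2}$. Since $\theta^2m_j\le1/8$,
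$$\tfrac12e^{\theta m_j}\le\mathbb E(1+\theta)^{X_j}\le e^{\theta m_j}.\tag{7}$$

*Detecting an orthogonal vector.* Let $Z_i$ be the total personalized weight of the sets with exactly $i$ data items. Let $\mathsf e_i$ be the $i$th elementary symmetric polynomial in the selectors' qualities, which does not depend on $y$. Then
$$Z_0=\mathsf e_k,\qquad Z_1=\mathsf e_{k-1}\sum_jw_j\,\mathbb E(1+\theta)^{X_j}.$$
Choose $w_j=n\,e^{-\theta\alpha_j}\,\mathsf e_k/\mathsf e_{k-1}$. Each weight is independent of $y$ and computable in polylogarithmic time, as is each value of $\mu$.

If some $x_j$ is orthogonal to $y$, then (7) gives $Z_1/Z_0\ge n/2$. A sample then contains a data item with probability at least $1-2/n$.

Otherwise, (7) and the choice of $r$ give $Z_1/Z_0\le n\cdot n\cdot n^{-3}=1/n$. The numbers $Z_i$ are the coefficients of a bivariate nonnegative specialization of a Lorentzian polynomial, so they form a log-concave sequence without internal zeros (Brändén & Huh, 2020). Hence $Z_i/Z_0\le n^{-i}$, and a sample contains a data item with probability at most $2/n$.

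A majority vote over $O(\log n)$ independent copies of the assumed sampler distinguishes these cases, with high probability, for all groups and all $y$. The total expected time is $(n^{2-1/c}+n^{2-\delta/c})\operatorname{polylog}n$, which contradicts SETH. ∎
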